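# Coincidence patterns and the price of a universal test under symmetry

Claude

*Autonomous unpublished manuscript*

***Abstract*— How many extra samples does a single test need in order to match every invariant test, including one designed for the true alternative? Let the null distribution on m bins be invariant under a permutation group G. Let $a_k$ count the "coincidence patterns" of k samples, that is, the multisets of k bins up to G. Against exchangeable alternatives, for large samples and in the worst case over significance levels, the required factor is $\max_k a_k^{1/k}$ up to universal constants, for every G. Over a family of groups, the factor tends uniformly to one as the level tends to zero if and only if $a_k$ is uniformly subexponential. The upper bounds extend to testing that a quantum state is maximally mixed, or that a centered Gaussian has identity covariance. There, one test with $(1+o(1))n+O(1)$ samples attains both error probabilities of any n-sample test that knows only the true spectrum. The $o(1)$ term vanishes with these probabilities, uniformly in the dimension and the spectrum. For i.i.d. alternatives on bins we prove a partial converse, which covers all primitive groups.**

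***Index Terms*— Hypothesis testing, invariance, instance optimality, quantum state testing.**

## Introduction

Suppose we observe samples $x_1,\ldots,x_N$ on $m\ge2$ bins and wish to test

$$H_0:\ x_1,\ldots,x_N \text{ are i.i.d. from } u .$$

Here u gives every bin positive mass and is preserved by a group G of permutations of the bins. The alternative may be any exchangeable law, for instance i.i.d. sampling from another distribution, or sampling without replacement from an urn.

We compare our test with *rivals*. A rival is a G-invariant test that sees only the first n samples, but may be designed for the true alternative. By averaging over G, this includes any test that knows the alternative only up to G. How large must $N/n$ be for one test to keep up with all rivals at once?

For uniform u and the full symmetric group, Paninski (2008) showed that counting coincidences attains the minimax rate against $L_1$ alternatives in the sparse regime. Later work found the dependence on the error probability (Diakonikolas et al., 2018) and, in several regimes, sharp constants (Huang and Meyn, 2013; Gupta and Price, 2022). Minimax rates are also known for quantum states (O'Donnell and Wright, 2015) and covariance matrices (Cai and Ma, 2013), as is the power envelope for a single covariance spike (Onatski et al., 2013). Each of these results fixes a class of alternatives in advance.

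The closest earlier work is that of Blanc et al. (2025). For the full symmetric group, they give an efficient test that matches every rival on i.i.d. data within a polylogarithmic factor, and they ask what happens under other symmetries. For two-sample testing, a polynomial loss is unavoidable (Acharya et al., 2011).

We show that the answer is governed by a counting problem. Call the G-orbit of a multiset of bins its *pattern*, let $a_k$ be the number of patterns of size k, and set

$$\gamma(G)=\max_{k\ge1}a_k^{1/k}.$$

Under the full symmetric group, a pattern records how many bins were hit once, twice, and so on.

To state the result, fix $0<\alpha\le1/10$. Say that an alternative is *detected* if some rival has size and miss probability (type II error) at most α. Let $R(G,\alpha)$ be the infimum of those $r>1$ for which, for all large n, one test of size at most α on $\lceil rn\rceil$ samples has power above 1/2 against every detected alternative. We prove that for every G,

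$$\frac{\gamma(G)}{5\cdot10^6}\ \le\ \sup_{\alpha}R(G,\alpha)\ \le\ 5\gamma(G). \tag{1}$$

We also prove that for every family $\mathcal G$ of groups, on any numbers of bins,

$$\lim_{\alpha\to0}\ \sup_{G\in\mathcal G}R(G,\alpha)=1
\quad\Longleftrightarrow\quad
\limsup_{k\to\infty}\ \sup_{G\in\mathcal G}a_k(G)^{1/k}\le1. \tag{2}$$

The upper bounds are nonasymptotic, and they carry over to quantum states and to covariance matrices (Theorem 5). In both problems, once the error probabilities are small, knowing the spectrum of the alternative saves only a vanishing fraction of the samples, plus a bounded number. How small they must be does not depend on the dimension.

The classical route to a universal test is a union bound over all values of the data (Hoeffding, 1965; Bjelaković et al., 2005; Acharya et al., 2017). In our setting this multiplies an error probability by $a_N$, which grows with the sample size. The main observation here is that subsampling at rate ρ replaces $a_N$ by the series $\sum_k a_k\rho^k$, which need not depend on the sample size or the dimension at all.

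The lower bounds in (1) and (2) use urns. For i.i.d. alternatives we prove only a partial converse, in the last section.

## Upper bound

Let $S_n$ be the pattern of the first n samples. We will use the following fact throughout:

**(P)** *For $n<N$, the conditional law $P(\cdot\mid S_N)$ of $S_n$ given $S_N$ is the same under the null and under every alternative.*

Indeed, under any exchangeable law it is the law of the pattern of n samples chosen at random from the N. Averaging a rival over the order of its samples changes neither of its errors. So we may take a rival to be a function $\varphi(S_n)\in[0,1]$, its probability of rejecting.

Our statistic compares the pattern of a random subsample with its null law $P_0$:

$$K=K_{n,N}=\sum_{v}\frac{P(S_n=v\mid S_N)^2}{P_0(S_n=v)} .$$

Thus $K-1\ge0$ is a chi-square divergence. For a rival φ, write $U_\varphi=E[\varphi(S_n)\mid S_N]$. Cauchy–Schwarz gives, for every φ and every value of the data,

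$$U_\varphi^2\le K\,E_0\varphi,\qquad (U_\varphi-E_0\varphi)^2\le (K-1)\,E_0\varphi. \tag{3}$$

So K is large whenever some rival of small size rejects most subsamples. We next show that K is small under the null.

**Lemma 1.** *Let $a_0=b_0=1$ and $b_k=a_k-a_{k-1}$. If $n/N\le\rho<1$, then*

$$E_0K=\sum_{k=0}^n b_k\frac{\binom nk}{\binom Nk}\ \le\ \sum_{k\ge0}b_k\rho^k=(1-\rho)\sum_{k\ge0}a_k\rho^k .$$

*Proof:* We have

$$E_0K=\sum_{v,w}\frac{P_0(S_n=v,\,S_N=w)^2}{P_0(S_n=v)\,P_0(S_N=w)} .$$

This is the squared Hilbert–Schmidt norm of the conditional expectation operator from $L^2(S_N)$ to $L^2(S_n)$. We find its singular values from the decomposition of Hoeffding (1948).

Write $L^2(u)=\mathbb R\oplus V$, where V consists of the functions of mean zero. Expanding the N-th tensor power shows that every symmetric function of $x_1,\ldots,x_N$ is uniquely a sum, over $0\le k\le N$, of functions

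$$f^{(N)}=\sum_{A\subseteq\{1,\ldots,N\},\ |A|=k}f(x_A),\qquad f\in\mathrm{Sym}^kV .$$

Terms with different sets A are orthogonal. By uniqueness, the function is G-invariant exactly when each f is. Counting dimensions gives

$$a_N=\sum_{k\le N}\dim(\mathrm{Sym}^kV)^G$$

for every N, and hence $\dim(\mathrm{Sym}^kV)^G=b_k$.

Conditioning on $x_1,\ldots,x_n$ removes the terms with $A\not\subseteq\{1,\ldots,n\}$. It therefore maps $f^{(N)}$ to $f^{(n)}$, which is a function of $S_n$ when f is invariant. Since $\|f^{(N)}\|^2=\binom Nk\|f\|^2$, the squared singular values are $\binom nk/\binom Nk\le\rho^k$, with multiplicity $b_k$. □

To obtain a factor close to one, we also need to know that a few extra samples reduce a small error substantially. The following is a form of the entropy bound of Gavinsky et al. (2015).

**Lemma 2.** *Let $0<\eta\le1$ and $N\ge(1+\eta)n$. If the samples are i.i.d. from any distribution p, and $\varphi(S_n)\in[0,1]$ has mean at most δ, then*

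$$P(U_\varphi\ge1-\eta/4)\le4\delta^{1+\eta/2}.$$

*Proof:* Call this event B. We may assume that $\delta<1$ and $P(B)>0$. Let ω be the law of the samples conditioned on B, which is exchangeable. Let $D_j$ be the relative entropy of its first j coordinates with respect to $p^{\otimes j}$.

By the chain rule, $D_j-D_{j-1}$ is the mean relative entropy, with respect to p, of one coordinate given $j-1$ others. By exchangeability and convexity, this is nondecreasing in j. Hence

$$\log\frac1{P(B)}=D_N\ge\frac Nn D_n\ge(1+\eta)D_n .$$

Under ω, the mean of φ is at least $1-\eta/4$. Data processing therefore gives

$$D_n\ge(1-\eta/4)\log(1/\delta)-\log2 .$$

Finally, $(1+\eta)(1-\eta/4)\ge1+\eta/2$ and $1+\eta\le2$. □

We can now state the two upper bounds. In both, the test rejects for large K and does not depend on the alternative or on the rival.

**Theorem 3.** *Let $\alpha\le1/4$, and suppose that $E_0K_{n,N}\le5/4$. This holds whenever $N\ge5\gamma(G)n$. Then the test that rejects when*

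$$K_{n,N}>1+\frac1{4\alpha}$$

*has size at most α. If some rival of size at most α misses an alternative with probability at most β, this test misses it with probability at most $4\beta$.*

*Proof:* If $N\ge5\gamma n$, Lemma 1 gives $E_0K\le\sum_{k\ge0}5^{-k}=5/4$. The size bound is Markov's inequality for $K-1$.

When the test accepts, (3) gives $U_\varphi\le\alpha+1/2\le3/4$. By (P), the mean of $1-U_\varphi$ under the alternative is at most β. So the test accepts with probability at most $4\beta$. □

**Theorem 4.** *Let $0<\eta\le1$, $n'\ge(1+\eta)n$ and $N\ge(1+\eta)n'$. Suppose that $E_0K_{n',N}\le Z$ and*

$$\log\frac1\alpha\ge\frac2\eta\log\frac{64Z}{\eta^2}.$$

*Then the test that rejects when $K_{n',N}>Z/\alpha$ has size at most α.*

*If some n-sample rival of size at most α misses an alternative with probability at most β, this test misses it with probability at most $6\beta/\eta$. If in addition the alternative is i.i.d. and*

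$$\log\frac1\beta\ge\frac2\eta\log\frac{64}{\eta^2},$$

*then the test misses it with probability at most β.*

*Proof:* The size bound is Markov's inequality. Given the rival φ, define a test on $n'$ samples by

$$\psi=1\big\{E[\varphi\mid S_{n'}]\ge1-\eta/4\big\}.$$

By Lemma 2, its size is at most $4\alpha^{1+\eta/2}$. By (P) and Markov's inequality, its miss probability is at most $4\beta/\eta$.

Put $U_\psi=E[\psi\mid S_N]$. When our test accepts, (3) gives

$$U_\psi^2\le4Z\alpha^{\eta/2}\le\eta^2/16,$$

so that $1-U_\psi\ge1-\eta/4$. By Markov's inequality, this event has probability at most $(4/3)(4\beta/\eta)\le6\beta/\eta$ under the alternative.

For an i.i.d. alternative we may instead apply Lemma 2 to $1-\psi$. The same event then has probability at most

$$4(4\beta/\eta)^{1+\eta/2}\le32\,\eta^{-3/2}\beta^{\eta/2}\,\beta\le\beta .\qquad\square$$

For the full symmetric group, $a_k$ is at most the number of partitions of k. Lemma 1 then gives, for every m,

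$$E_0K\le\prod_{j\ge2}\frac1{1-\rho^j}\le\exp\left(\frac{\pi^2\rho}{6(1-\rho)}\right). \tag{4}$$

The second inequality follows by expanding the logarithms and using $1-\rho^i\ge i\rho^{i-1}(1-\rho)$. At $\rho=1/3$ the product is at most $(1-\sum_{j\ge2}3^{-j})^{-1}=6/5$, so $N=3n$ suffices in Theorem 3.

More generally, let the bins be the leaves of a tree of depth D with constant branching at each level, and let G be its automorphism group. A pattern of depth D is a multiset of nonempty patterns of depth $D-1$, so

$$\sum_ka^{(D)}_k\rho^k\le\prod_{j\ge1}(1-\rho^j)^{-a_j^{(D-1)}}\le\exp\Big(\frac1{1-\rho}\sum_{j\ge1}a_j^{(D-1)}\rho^j\Big).$$

By induction, this is bounded in terms of D and ρ alone. Theorem 4 thus applies uniformly over the branching numbers.

## Quantum states and covariance matrices

We turn to two problems with continuous symmetry.

In the *quantum problem*, the samples are copies of a state σ on $\mathbb C^d$, and the null is $\sigma=I/d$. A test may be any joint measurement. Rivals are invariant under applying the same unitary to every copy.

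In the *covariance problem*, the samples are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, and the null is $\Sigma=I$. Rivals are invariant under the orthogonal group.

In each case, the best rival is the best test that knows the eigenvalues of the alternative but not its eigenvectors.

**Theorem 5.** *In each of these two problems, for every $0<\eta\le1$ there is a $\delta>0$, depending only on η, with the following property. For all d and n, all $\alpha\le\delta$, and all*

$$N\ge(1+\eta)^2n+4,$$

*there is one test of size at most α on N samples such that, for every alternative and every $\beta\le\delta$: if some n-sample rival of size at most α has miss probability at most β, then so does this test.*

*We may take $\log(1/\delta)=O(\eta^{-2})$ in the quantum problem, and $\log(1/\delta)=O(\eta^{-2}\log(2/\eta))$ in the covariance problem. Moreover, the conclusion of Theorem 3 holds for every $\alpha\le1/4$ with $N\ge3n$ and $N\ge6n+2$, respectively.*

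*Proof:* The proofs of Theorems 3 and 4 use only four things: rivals are functions of $S_n$, property (P), Lemma 2, and a bound on $E_0K$. We verify these in each problem. We then take $n'=\lceil(1+\eta)n\rceil$, so that $N\ge(1+\eta)n'+2$.

*Quantum states.* By Schur–Weyl duality, the operators on $(\mathbb C^d)^{\otimes n}$ that commute with the unitary action and with permutations of the copies are spanned by orthogonal projectors $\Pi_\mu$. These are indexed by the Young diagrams μ with n boxes and at most d rows (see O'Donnell and Wright, 2015). Let $S_n$ be the outcome of measuring $\{\Pi_\mu\}$ on the first n copies. After averaging over permutations, every rival is a function of $S_n$.

Each $\Pi_\mu$ is a linear combination of permutations, so the measurements of $S_n$ and $S_N$ commute. The branching rule gives, for every σ,

$$P(S_n=\mu\mid S_N=\lambda)=f^\mu f^{\lambda/\mu}/f^\lambda, \tag{5}$$

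where f counts standard tableaux of the given shape. This is (P).

For Lemma 1, replace $L^2(u)$ by the Hermitian matrices with inner product $\mathrm{tr}(AB)/d$, and let V be the traceless ones. The functions of $S_N$ are then, isometrically, the invariant symmetric tensors. Conditioning becomes the normalized partial trace, and the proof is otherwise unchanged. Now $a_k$ counts Young diagrams, so (4) holds. We may therefore take $\log Z=\pi^2/(6\eta)$ in Theorem 4, and $N\ge3n$ in Theorem 3.

For Lemma 2, the event B corresponds to a projector Π that commutes with $\sigma^{\otimes N}$ and with permutations. Put $\omega=\Pi\sigma^{\otimes N}/P(B)$, and let $\omega_j$ be its marginal on j copies. With H the von Neumann entropy,

$$D_j=D(\omega_j\|\sigma^{\otimes j})=-H(\omega_j)-j\,\mathrm{tr}(\omega_1\log\sigma).$$

Strong subadditivity (Lieb and Ruskai, 1973) and permutation invariance give $H(\omega_{j-1})+H(\omega_{j+1})\le2H(\omega_j)$. Thus $D_j$ is convex in j, with $D_0=0$ and $D_N=\log(1/P(B))$. Measurement does not increase relative entropy, so the rest of the proof goes through.

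*Covariance matrices.* Let X be the $d\times N$ data matrix, let $S_N$ be the spectrum of $XX^T$, and define $S_n$ from the first n columns. For every Σ, the law of X is invariant under right multiplication by $O(N)$, which gives (P). In the same way, averaging a rival over $O(n)$ makes it a function of $S_n$ without changing its errors. The proof of Lemma 2 applies as written.

We define $K-1$ as the chi-square divergence, possibly infinite, of $P(\cdot\mid S_N)$ from the null law of $S_n$. Then (3) holds, and $E_0K$ is again the squared Hilbert–Schmidt norm of conditional expectation.

To compute this norm, identify each product of monic Hermite polynomials in the entries of X with its leading monomial. This identification commutes with orthogonal maps. It carries the Gaussian inner product to the inner product on polynomials whose reproducing kernel is $\exp\mathrm{tr}(X^TY)$. Conditioning on the first n columns becomes setting the other columns to zero.

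Let $C_\lambda$ be the zonal polynomials, and let $(a)_\lambda=\prod_i(a-\frac{i-1}2)_{\lambda_i}$, in rising factorials. We use two identities of James (1964):

$$\int_{O(N)}e^{\mathrm{tr}(MQ)}dQ=\sum_\lambda\frac{C_\lambda(MM^T)}{4^{|\lambda|}\,|\lambda|!\,(N/2)_\lambda},\qquad
\int_{O(d)}C_\lambda(AQBQ^T)\,dQ=\frac{C_\lambda(A)C_\lambda(B)}{C_\lambda(I_d)} .$$

Averaging the kernel over $O(d)\times O(N)$ shows that the invariant polynomials have reproducing kernel

$$\sum_\lambda\frac{C_\lambda(XX^T)\,C_\lambda(YY^T)}{4^{|\lambda|}\,|\lambda|!\,C_\lambda(I_d)\,(N/2)_\lambda},$$

where λ has at most $\min(d,N)$ rows. The polynomials $C_\lambda(XX^T)$ are linearly independent. They therefore form an orthogonal basis of the invariants, with the denominators as squared norms.

Setting the last $N-n$ columns to zero sends each basis element to the corresponding one for n columns, or to zero if λ has more than n rows. So the nonzero squared singular values are

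$$\frac{(n/2)_\lambda}{(N/2)_\lambda}\le\prod_ir_{\lambda_i},\qquad r_j=\frac{(n/2)_j}{(N/2)_j}\le\frac nN .$$

Summing over partitions, and using Gauss's hypergeometric sum, we obtain for $N>n+2$

$$E_0K_{n,N}\le\prod_{j\ge1}\frac1{1-r_j},\qquad\sum_{j\ge1}r_j=\frac n{N-n-2}.$$

If $N\ge6n+2$, the sum is at most 1/5, so the product is at most 5/4. For Theorem 4 we use this bound with $n'$ in place of n. The sum is then at most $1/\eta$, and each $r_j\le1/(1+\eta)$. Convexity gives $-\log(1-r_j)\le2r_j\log(2/\eta)$, so we may take $\log Z=(2/\eta)\log(2/\eta)$. □

Theorem 5 also bears on minimax testing. Take any class of alternatives closed under the symmetry, such as the states far from $I/d$ in trace distance or in relative entropy. Let n be the largest number of samples that the best rival needs for any one member, at errors $\alpha,\beta\le\delta$. Then the minimax sample size for the whole class lies between n and $(1+\eta)^2n+5$. Thus the uniform mixture over a single orbit is least favorable to first order, and one statistic serves for all such classes.

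In the quantum problem K is easy to evaluate. Suppose $S_N=\lambda$ has ℓ rows, and put $t_i=\lambda_i-i$. Combine (5) with the hook-content formula for $P_0(S_n=\mu)$ and Aitken's determinant for $f^{\lambda/\mu}$ (Stanley, 1999). The Cauchy–Binet formula then gives

$$K=n!\,d^n\Big(\frac{(N-n)!}{f^\lambda}\Big)^2\prod_{j=1}^\ell(d-j)!\ \cdot\ [z^{\,n-\ell(\ell+1)/2}]\det\left(\sum_{y=-\ell}^{\min(t_i,t_j)}\frac{z^y}{(t_i-y)!\,(t_j-y)!\,(d+y)!}\right)_{i,j\le\ell},$$

where $[z^a]$ extracts a coefficient. This can be computed in time polynomial in N and d. We make no efficiency claim for the other problems.

## Lower bound

We return to bins. Theorem 3 shows that one test matches all rivals when $\sum_{k\ge1}a_k\rho^k$ is small. We now show that no test can do so when a single term of this series is large. An *urn* is the alternative that presents a fixed multiset of N bins in uniformly random order.

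**Theorem 6.** *Let $0<\rho<1$ and $\theta=(1-\rho)^{1/3}$. Suppose that for some $k\ge1$,*

$$a_k\rho^k\ge81k^2e^{11k\theta}.$$

*Then there is an $\alpha\le1/(10k)$ such that, for all large n and $N=\lceil n/\rho\rceil$, some set of urns has both of the following properties.*

*(i) Each urn in the set is detected by a rival with size and miss probability at most α.*

*(ii) Every test of size at most α on N samples has power at most 1/2 against some urn in the set.*

*Proof:* We choose urns that are not too unlikely under the null, so that no test can reject them all. Because there are many patterns, each urn leaves an invariant trace in its subsamples that its own rival can recognize. We construct the rivals in the Gaussian limit.

Identify V with $\{x\in\mathbb R^m:\sum_i\sqrt{u_i}\,x_i=0\}$, on which G acts orthogonally. Let $W,W'$ be independent standard Gaussian vectors in V. We use three standard facts (Janson, 1997; Boucheron et al., 2013).

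- (a) If f lies in the j-th Wiener chaos, then $\|f\|_4\le3^{j/2}\|f\|_2$ and $Ef(\sqrt r\,x+\sqrt{1-r}\,W)=r^{j/2}f(x)$.
- (b) If q is a polynomial of degree at most k, then $E|\nabla q(W)|^2\le k\,Eq(W)^2$.
- (c) If ξ is a Λ-Lipschitz function of W, then $\log Ee^\xi\le E\xi+\Lambda^2/2$ and $P(\xi\le E\xi-\Lambda v)\le e^{-v^2/2}$ for $v\ge0$.

1\) *Choose a degree.* Since $a_k=1+b_1+\cdots+b_k$, there is a $1\le j\le k$ for which $b=b_j$ satisfies

$$b\rho^k\ge80k\,e^{11k\theta}. \tag{6}$$

As a representation of G, the j-th chaos is $\mathrm{Sym}^jV$. It therefore contains b orthonormal invariant polynomials $f_1,\ldots,f_b$. Put $F=\sum_if_i^2$. Then $EF(W)=b$, and $\|F\|_2\le3^kb$ by (a).

2\) *Choose the level.* We have $\int_0^\infty P(F(W)>tb)\,dt=1$. The range $t<1/4$ contributes at most 1/4. So does the range $t>4\cdot9^k$, because the integrand is at most $9^k/t^2$. Since $\log(16\cdot9^k)<5k$, some $t\in[1/4,\,4\cdot9^k]$ satisfies

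$$P(F(W)>tb)\ge\frac1{10kt}.$$

Set $\alpha=1/(40kt)$. Then

$$P(F(W)>tb)\ge4\alpha,\qquad 2e^{-8k}\le\alpha\le\frac1{10k}.$$

Fix a bounded open set $B\subseteq\{F>tb\}$ of Gaussian measure greater than $3\alpha$.

3\) *Define the rivals.* Let $\kappa=1/(1+\theta)$. For x in the closure $\bar B$, put

$$h_x=\frac{\sum_if_i(x)f_i}{\sqrt{F(x)}},\qquad M_x(y)=E\,h_x\big(\sqrt\kappa\,y+\sqrt{1-\kappa}\,W'\big)^2 .$$

The polynomial $h_x$ lies in the j-th chaos, has norm one, and satisfies $h_x(x)^2=F(x)$. The function $M_x(y)$ is positive, jointly continuous in $(x,y)$, and G-invariant in y. Since $EM_x(W)=1$,

$$P\big(M_x(W)\ge2/\alpha\big)\le\alpha/2. \tag{7}$$

4\) *Bound their miss probability.* Let $Y=\sqrt\rho\,x+\sqrt{1-\rho}\,W$. By Jensen's inequality, (a) and (6),

$$EM_x(Y)\ge(\kappa\rho)^jF(x)\ge e^{-k\theta}\rho^k\,tb\ge\frac2\alpha\,e^{10k\theta}.$$

To pass from the mean to a typical value, fix y and put $q(w)=h_x(\sqrt\kappa\,y+\sqrt{1-\kappa}\,w)$. Since $\kappa/(1-\kappa)=1/\theta$, Cauchy–Schwarz and (b) give

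$$|\nabla M_x(y)|=\frac2{\sqrt\theta}\,\big|E[q(W')\nabla q(W')]\big|\le2\sqrt{k/\theta}\ M_x(y).$$

As $1-\rho=\theta^3$, it follows that $\log M_x(Y)$ is a Lipschitz function of W with constant $\Lambda=2\theta\sqrt k$. The first inequality in (c) now gives

$$E\log M_x(Y)\ge\log(2/\alpha)+10k\theta-2k\theta^2\ge\log(2/\alpha)+8k\theta .$$

The second, with $v=4\sqrt k$, gives

$$P\big(M_x(Y)\le2/\alpha\big)\le e^{-8k}\le\alpha/2. \tag{8}$$

5\) *Return to finite samples.* Represent an urn with bin counts $N_i$ by the vector $x\in V$ with $x_i=(N_i-Nu_i)/\sqrt{Nu_i}$. Our set consists of the urns with $x\in B$. Let $Y_n$ be the counts of the first n samples, standardized in the same way with n in place of N. The rival for the urn x rejects when $M_x(Y_n)>2/\alpha$.

Under the null, $Y_n$ converges in law to W. Under a sequence of urns $x_N\to x$, the central limit theorem for multivariate hypergeometric sampling shows that $Y_n$ converges in law to $\sqrt\rho\,x+\sqrt{1-\rho}\,W$.

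If (i) failed for infinitely many n, we could pass to a subsequence of offending urns converging to some $x\in\bar B$. By (7), (8) and the portmanteau theorem, both errors would have limit superior at most $\alpha/2$ along this subsequence. This contradiction proves (i).

For large N, the null probability that the standardized counts of all N samples lie in B is at least $2\alpha$. Conditioned on this event, the null law is a mixture of the urns in our set. A test of size at most α has power at most 1/2 against that mixture, and hence against one of the urns. This proves (ii). □

**Corollary 7.** *Statements (1) and (2) hold.*

*Proof:* A test on fewer than N samples is also a test on N samples. So the conclusion of Theorem 6 implies $R(G,\alpha)\ge1/\rho$.

The upper bound in (1) is Theorem 3 with $\beta=\alpha\le1/10$. The lower bound is trivial unless $\gamma>5\cdot10^6$. In that case take $\rho=5\cdot10^6/\gamma$, and a k that attains the maximum defining γ. (One exists, because $a_2\ge2$ and $a_k\le(k+1)^m$.) Then $a_k\rho^k=(5\cdot10^6)^k\ge81k^2e^{11k}$, so Theorem 6 applies.

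For (2), put $A_k=\sup_{G\in\mathcal G}a_k(G)$, which is nondecreasing in k. If $\limsup_k A_k^{1/k}\le1$, then $\sum_kA_k\rho^k<\infty$ for every $\rho<1$. For each η, Lemma 1 and Theorem 4 then give $R(G,\alpha)\le(1+\eta)^2$ for all $G\in\mathcal G$ once α is small enough.

If the limit superior exceeds one, fix $\rho<1$ sufficiently close to one. The hypothesis of Theorem 6 then holds for arbitrarily large k, each time for some $G\in\mathcal G$. So $\sup_GR(G,\alpha)\ge1/\rho$ for arbitrarily small α. □

## A lower bound for independent samples

Samples from an urn are dependent, and we do not claim that $\gamma(G)$ is the right order when only i.i.d. alternatives are allowed. For small groups, however, the mixture of Paninski (2008) shows that the factor remains large.

**Theorem 8.** *Let u be uniform, $0<\epsilon\le1$, $\alpha=1/(16|G|)$ and $L=\log(1/\alpha)$. There is a set of i.i.d. alternatives, each detected by a rival with $n=\lceil36L/\epsilon^2\rceil$ samples and both errors at most α, such that any test of size at most α with*

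$$N\le\sqrt{mL/2}\,/\epsilon^2$$

*has power at most 1/2 against one of them. Thus a factor of at least $\sqrt{m/L}/53$ is needed at this level.*

*Proof:* Form $\lfloor m/2\rfloor$ pairs of bins. In each pair give one bin mass $(1+\epsilon)/m$ and the other $(1-\epsilon)/m$. The alternatives are all distributions obtained in this way.

For one such alternative, let A be its set of heavier bins. The mass of A exceeds $u(A)$ by at least $\epsilon/3$. Its rival rejects if, for some $g\in G$, the fraction of samples in $gA$ is at least $u(A)+\epsilon/6$. This test is invariant. By Hoeffding's inequality, its miss probability is at most $e^{-n\epsilon^2/18}\le\alpha^2$, and its size is at most $|G|\alpha^2\le\alpha$.

Now let Q be the law of N samples from a uniformly chosen alternative. With independent random signs $z_i$, the second moment calculation of Paninski (2008) gives

$$E_0\Big(\frac{dQ}{dP_0}\Big)^2=E\Big(1+\frac{2\epsilon^2}m\sum_{i\le m/2}z_i\Big)^N\le e^{N^2\epsilon^4/m}\le\alpha^{-1/2}.$$

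By Cauchy–Schwarz, a test of size at most α has power at most $\alpha^{1/4}\le1/2$ against Q. □

For primitive groups, those that are transitive and preserve no nontrivial partition of the bins, this gives a dichotomy for i.i.d. alternatives. If G contains the alternating group, then $a_k$ is at most twice the number of partitions of k. By Theorems 3 and 4, the factor is then bounded, and tends to one as the errors vanish. Every other primitive group has order less than $50m^{\sqrt m}$ (Maróti, 2002). For these groups, the factor at the level given in Theorem 8 is at least a constant times $m^{1/4}/\sqrt{\log m}$. Determining the factor for i.i.d. alternatives under an arbitrary group remains open.
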